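# Kernel Methods for Policy Evaluation: Uniform Consistency by Completing a Square

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the uniform consistency theorem of Singh, Xu, and Gretton for kernel estimators of treatment effects. We observe that the ridge coefficients minimize the squared estimation error plus a nonnegative term, so any trial coefficients bound that error. We choose independent trial coefficients, which reduces the analysis to the variance of a sample mean. The proof uses no empirical covariance operator, no population ridge solution, and no exponential inequality. We recover all four rates for the same estimators, now in expectation and for outcomes with only a finite second moment. Short supplements give exponential tail bounds, faster rates under spectral decay, and the rates for mediation analysis and off-policy planning.

## 1 Introduction

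### 1.1 Motivation

Under selection on observables, a counterfactual mean is the integral of a regression function against a distribution of covariates. Singh, Xu, and Gretton [20] estimate both objects in a reproducing kernel Hilbert space (RKHS) and take their inner product. Their main result [20, Theorem 2.3] gives sup-norm rates for four such treatment effects.

The difficulty lies in bounding the RKHS-norm error of two ridge regressions, one with a scalar response and one with a Hilbert space valued response. For the key estimates, [20] cites [22, Theorem 1] and [19, Corollary 1]. The estimators themselves only solve $n\times n$ linear systems. Can the rates be read directly from those systems?

### 1.2 Contribution

**Conceptual.** We show that they can. Completing a square bounds the error of ridge regression by that of a Monte Carlo average (Section 1.3). Beyond this, the proof needs only the eigenvectors of the population covariance and the variance of a mean. It is given in full in Appendices A and B and imports no result from learning theory.

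**Statistical.** We prove all four parts of [20, Theorem 2.3] over the whole range of smoothness (Section 2). We bound the expected sup-norm error, and we drop the assumptions of a bounded outcome and a characteristic kernel. The argument also gives high probability bounds and rates under spectral decay (Appendix C), and it covers mediation and planning (Appendix D). The main theorem does not depend on these two appendices.

### 1.3 Completing the square

Consider a regression $Y=\gamma_0(W)+\epsilon$ with $\mathbb E[\epsilon|W]=0$, where $\gamma_0$ lies in an RKHS with features $\|\phi(w)\|\le\kappa$. The ridge estimator is $\hat\gamma=\sum_i\hat a_i\phi(w_i)$, where $\hat a=(K+n\lambda)^{-1}Y$ and $K$ is the kernel matrix. By the reproducing property,

$$\Big\|\sum_i a_i\phi(w_i)-\gamma_0\Big\|^2+n\lambda\sum_i\Big(a_i-\frac{\epsilon_i}{n\lambda}\Big)^2=a^T(K+n\lambda)a-2a^TY+\text{constant}.$$

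The right side is minimized at $\hat a$. Hence the left side, evaluated at *any* $a$, is an upper bound on $\|\hat\gamma-\gamma_0\|^2$.

Suppose for illustration that $\gamma_0=\mathbb E[u(W)\phi(W)]$ with $u$ square integrable, and try $a_i=\{u(w_i)+\epsilon_i/\lambda\}/n$. Then $\sum_i a_i\phi(w_i)$ is an i.i.d. average with mean $\gamma_0$, so

$$\mathbb E\|\hat\gamma-\gamma_0\|^2\le\frac{\kappa^2}{n}\Big(\mathbb E[u(W)^2]+\frac{\mathbb E[\epsilon^2]}{\lambda^2}\Big)+\lambda\,\mathbb E[u(W)^2].$$

With $\lambda=n^{-1/3}$ the error is of order $n^{-1/6}$, the best rate in [20]. For a rougher $\gamma_0$, we let $u$ represent only its leading eigencomponents.

### 1.4 Related work

The standard analysis is due to Smale and Zhou [22], and it was extended to conditional mean embeddings in [19]. The simplest route we know to the theorem combines the usual bias bound with the variant of Park and Muandet [14], who already replace Bernstein's inequality by Chebyshev's and allow square integrable responses. That route has six steps:

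1. Rewrite the kernel matrix formula in terms of the empirical covariance operator.
2. Introduce the population ridge solution and its normal equation.
3. Express the difference of the two solutions through the empirical resolvent, and bound the resolvent.
4. Bound the residual of the population solution.
5. Compute the variance of a sample mean.
6. Bound an approximation error in the eigenbasis of the covariance.

We keep steps 5 and 6, and we replace steps 1 to 4 by the identity of Section 1.3. In our bound, the term of order $1/(n\lambda^2)$ is proportional to the noise variance, whereas in [14] it is proportional to the second moment of the response. This difference lets us also recover the faster rates under spectral decay, which [5, 10] obtain by operator concentration and which appear in the journal version [21] of [20].

Mourtada and Rosasco [13] give an elementary analysis by exchangeability and operator convexity. It concerns prediction error, which does not control the sup-norm. General regularization schemes for operator regression are studied in [12], and a different, two-stage estimator of continuous treatment effects in [9].

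Our ingredients have precedents. The dual form of ridge regression is standard [18]. In inverse problems, Grasmair [6] derives rates from the dual Tikhonov functional after adding constants to it. Trading the size of a source element against its accuracy is the method of approximate source conditions [7], which [3] applies to the noise as well as the signal. Comparison with a Monte Carlo average is Maurey's argument [15, 2]. Related links among quadrature, random features, and estimation appear in [1, 4]. What we add is the use of independent trial coefficients, with the noise included in them, to bound the RKHS-norm error under random design. We have not seen this argument elsewhere.

## 2 Treatment effect

### 2.1 Learning problem

We observe $n$ i.i.d. draws of an outcome $Y$, a treatment $D$, and covariates $X$ from a population $\mathbb P$. We write $Y^{(d)}$ for the potential outcome under treatment $d$.

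**Definition 2.1** (Treatment effects)**.** *The four targets are*

1. $\theta_0^{ATE}(d):=\mathbb E[Y^{(d)}]$
2. $\theta_0^{DS}(d):=\mathbb E_{\tilde{\mathbb P}}[Y^{(d)}]$
3. $\theta_0^{ATT}(d,d'):=\mathbb E[Y^{(d')}|D=d]$
4. $\theta_0^{CATE}(d,v):=\mathbb E[Y^{(d)}|V=v]$

For DS (distribution shift), we also observe i.i.d. covariates $\tilde x_1,\dots,\tilde x_{\tilde n}$ from a second population $\tilde{\mathbb P}$. For CATE, the observed covariates are $(V,X)$. The prediction is $\gamma_0(d,x):=\mathbb E[Y|D=d,X=x]$, or its analogue $\gamma_0(d,v,x)$ for CATE.

### 2.2 Identification

**Assumption 2.1** (Selection on observables)**.** *In each population, $Y=Y^{(d)}$ on the event $D=d$. Given the covariates, the potential outcomes are independent of $D$, and $D$ has a positive density.*

**Assumption 2.2** (Distribution shift)**.** *The law of $Y$ given $(D,X)$ is the same under $\mathbb P$ and $\tilde{\mathbb P}$.*

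A statement about every $d$ requires a convention on null sets. As is implicit in [20], we fix versions of the conditional distributions and read the assumptions as holding at every value of the conditioning variables.

**Theorem 2.1** (Identification [17])**.** *Under Assumption 2.1, and Assumption 2.2 for DS,*

$$\theta_0^{ATE}(d)=\int\gamma_0(d,x)\,\mathbb P(dx),\qquad \theta_0^{DS}(d)=\int\gamma_0(d,x)\,\tilde{\mathbb P}(dx),$$

$$\theta_0^{ATT}(d,d')=\int\gamma_0(d',x)\,\mathbb P(dx|d),\qquad \theta_0^{CATE}(d,v)=\int\gamma_0(d,v,x)\,\mathbb P(dx|v).$$

### 2.3 Algorithm

**Assumption 2.3** (Original spaces)**.** *$D,V,X$ take values in Polish spaces $\mathcal D,\mathcal V,\mathcal X$, and $\mathbb E[Y^2]<\infty$.*

**Assumption 2.4** (Kernels)**.** *These spaces carry continuous positive definite kernels, with RKHSs $\mathcal H_{\mathcal D},\mathcal H_{\mathcal V},\mathcal H_{\mathcal X}$. The features $\phi(d),\phi(v),\phi(x)$ have norms at most $\kappa_d,\kappa_v,\kappa_x$.*

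The feature maps are then continuous and the RKHSs separable. Put $\mathcal H:=\mathcal H_{\mathcal D}\otimes\mathcal H_{\mathcal X}$, or $\mathcal H_{\mathcal D}\otimes\mathcal H_{\mathcal V}\otimes\mathcal H_{\mathcal X}$ for CATE.

Let $K_{DD}$ have entries $k_{\mathcal D}(d_i,d_j)$ and $K_{Dd}$ have entries $k_{\mathcal D}(d_i,d)$, and similarly for $V$ and $X$. The symbol $\odot$ is the entrywise product.

**Algorithm 2.1** (Estimation of treatment effects [20])**.** *Let $\hat\alpha:=(K_{DD}\odot K_{XX}+n\lambda)^{-1}Y$, with $K_{VV}$ included in the entrywise product for CATE. Set*

1. $\hat\theta^{ATE}(d)=\frac1n\sum_j\hat\alpha^T(K_{Dd}\odot K_{Xx_j})$
2. $\hat\theta^{DS}(d)=\frac1{\tilde n}\sum_j\hat\alpha^T(K_{Dd}\odot K_{X\tilde x_j})$
3. $\hat\theta^{ATT}(d,d')=\hat\alpha^T(K_{Dd'}\odot[K_{XX}(K_{DD}+n\lambda_1)^{-1}K_{Dd}])$
4. $\hat\theta^{CATE}(d,v)=\hat\alpha^T(K_{Dd}\odot K_{Vv}\odot[K_{XX}(K_{VV}+n\lambda_2)^{-1}K_{Vv}])$

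The four cases share one form. Let $\hat\gamma:=\sum_i\hat\alpha_i\,\phi(d_i)\otimes\phi(x_i)$, with the factor $\phi(v_i)$ inserted for CATE. Define $\psi$, $\mathbb Q$, and $\hat\mu$ by Table 1, and let $\mu:=\int\phi(x)\,\mathbb Q(dx)$.

Table 1: Components of each treatment effect

| Effect | $\psi$ | $\mathbb Q(dx)$ | $\hat\mu$ |
|---|---|---|---|
| ATE | $\phi(d)$ | $\mathbb P(dx)$ | $n^{-1}\sum_j\phi(x_j)$ |
| DS | $\phi(d)$ | $\tilde{\mathbb P}(dx)$ | $\tilde n^{-1}\sum_j\phi(\tilde x_j)$ |
| ATT | $\phi(d')$ | $\mathbb P(dx\mid d)$ | $\sum_j[(K_{DD}+n\lambda_1)^{-1}K_{Dd}]_j\,\phi(x_j)$ |
| CATE | $\phi(d)\otimes\phi(v)$ | $\mathbb P(dx\mid v)$ | $\sum_j[(K_{VV}+n\lambda_2)^{-1}K_{Vv}]_j\,\phi(x_j)$ |

**Theorem 2.2** (Representation [20])**.** *Suppose the conditions of Theorem 2.1 and Assumptions 2.3 and 2.4 hold, and $\gamma_0\in\mathcal H$. Then in each case*

$$\theta_0=\langle\gamma_0,\psi\otimes\mu\rangle,\qquad\hat\theta=\langle\hat\gamma,\psi\otimes\hat\mu\rangle.$$

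Appendix A verifies Theorems 2.1 and 2.2.

### 2.4 Consistency

The smoothness conditions are those of [20]. We write $(a\otimes z)f=\langle z,f\rangle a$. Unmarked norms of operators are Hilbert-Schmidt norms.

**Assumption 2.5** (Smoothness of prediction)**.** *$\gamma_0=T^{(c-1)/2}g$ for some $c\in(1,2]$ and $g\in\mathcal H$ with $\|g\|^2\le\zeta$. Here $T$ is the uncentered covariance operator of $\phi(D)\otimes\phi(X)$, or of $\phi(D)\otimes\phi(V)\otimes\phi(X)$ for CATE.*

**Assumption 2.6** (Smoothness for ATT)**.** *The map $E_1:f\mapsto\mathbb E[f(X)|D=\cdot]$ equals $T_1^{(c_1-1)/2}G_1$, where $T_1:=\mathbb E[\phi(D)\otimes\phi(D)]$, $c_1\in(1,2]$, and $G_1:\mathcal H_{\mathcal X}\to\mathcal H_{\mathcal D}$ has $\|G_1\|^2\le\zeta_1$.*

**Assumption 2.7** (Smoothness for CATE)**.** *The map $E_2:f\mapsto\mathbb E[f(X)|V=\cdot]$ equals $T_2^{(c_2-1)/2}G_2$, where $T_2:=\mathbb E[\phi(V)\otimes\phi(V)]$, $c_2\in(1,2]$, and $G_2:\mathcal H_{\mathcal X}\to\mathcal H_{\mathcal V}$ has $\|G_2\|^2\le\zeta_2$.*

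We take penalties of the same order as in [20], namely $\lambda\asymp n^{-1/(c+1)}$ and $\lambda_\ell\asymp n^{-1/(c_\ell+1)}$ for $\ell=1,2$.

**Theorem 2.3** (Consistency)**.** *Let Assumptions 2.1, 2.3, 2.4, and 2.5 hold.*

1. *With no further assumption,*
$$\mathbb E\|\hat\theta^{ATE}-\theta_0^{ATE}\|_\infty=O\Big(n^{-\frac12\frac{c-1}{c+1}}\Big).$$
2. *With Assumption 2.2,*
$$\mathbb E\|\hat\theta^{DS}-\theta_0^{DS}\|_\infty=O\Big(n^{-\frac12\frac{c-1}{c+1}}+\tilde n^{-\frac12}\Big).$$
3. *With Assumption 2.6,*
$$\mathbb E\|\hat\theta^{ATT}-\theta_0^{ATT}\|_\infty=O\Big(n^{-\frac12\frac{c-1}{c+1}}+n^{-\frac12\frac{c_1-1}{c_1+1}}\Big).$$
4. *With Assumption 2.7,*
$$\mathbb E\|\hat\theta^{CATE}-\theta_0^{CATE}\|_\infty=O\Big(n^{-\frac12\frac{c-1}{c+1}}+n^{-\frac12\frac{c_2-1}{c_2+1}}\Big).$$

By Markov's inequality the same rates hold in $O_p$, which is the statement of [20, Theorem 2.3]. The proof is in Appendix B.

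## 3 Conclusion

Up to a constant, the dual ridge objective is the squared RKHS error plus a nonnegative term. Evaluating it at independent coefficients controls both the prediction and the conditional mean embeddings. The Cauchy-Schwarz inequality then gives uniform consistency of all four treatment effect estimators.

## A Algorithm derivation

*Proof of Theorem 2.1.* By Assumption 2.1,

$$\gamma_0(d',x)=\mathbb E[Y^{(d')}|D=d',X=x]=\mathbb E[Y^{(d')}|X=x]=\mathbb E[Y^{(d')}|D=d,X=x].$$

Integrate the third expression against $\mathbb P(dx)$ for ATE, and the fourth against $\mathbb P(dx|d)$ for ATT. For DS, argue under $\tilde{\mathbb P}$, which has the same $\gamma_0$. For CATE, condition on $V=v$ throughout and integrate the third expression against $\mathbb P(dx|v)$. □

*Proof of Theorem 2.2.* Each integrand in Theorem 2.1 equals $\langle\gamma_0,\psi\otimes\phi(x)\rangle$. Since $\phi$ is bounded, the integral passes inside the inner product. For the estimators,

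$$\langle\hat\gamma,\phi(d)\otimes\phi(x)\rangle=\sum_i\hat\alpha_i\,k_{\mathcal D}(d_i,d)\,k_{\mathcal X}(x_i,x)=\hat\alpha^T(K_{Dd}\odot K_{Xx}),$$

with a further factor $K_{Vv}$ for CATE. Summing over $x$ with the weights in Table 1 gives Algorithm 2.1. □

## B Consistency proof

### B.1 Probability

Let $\xi_1,\dots,\xi_n$ be i.i.d. and square integrable in a separable Hilbert space, and let $h$ be a fixed element. The centered cross terms have mean zero, so

$$\mathbb E\Big\|\frac1n\sum_i\xi_i-h\Big\|^2=\|\mathbb E\xi-h\|^2+\frac{\mathbb E\|\xi-\mathbb E\xi\|^2}{n}\le\|\mathbb E\xi-h\|^2+\frac{\mathbb E\|\xi\|^2}{n}.\tag{1}$$

### B.2 Regression

Let $(Z_i,R_i)_{i\le n}$ be i.i.d. copies of a regressor $Z$ and a response $R$, with values in separable Hilbert spaces $\mathcal F$ and $\mathcal G$. Put $S:=\mathbb E[Z\otimes Z]$.

**Assumption B.1** (Regression model)**.** *$\|Z\|\le\kappa$, $\mathbb E\|R\|^2<\infty$, and $\mathbb E[R|Z]=BZ$. Here $B=GS^{(c-1)/2}$ for some $c\in(1,2]$ and $G:\mathcal F\to\mathcal G$ with $\|G\|^2\le\zeta$.*

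Write $\epsilon:=R-BZ$, $\sigma^2:=\mathbb E\|\epsilon\|^2$, and $K_{ij}:=\langle Z_i,Z_j\rangle$. The ridge estimator is

$$\hat B:=\sum_i\hat a_i\otimes Z_i,\qquad\hat a_i:=\sum_j[(K+n\lambda)^{-1}]_{ij}R_j.$$

**Theorem B.1** (Regression rate)**.** *Under Assumption B.1, for every $n\ge1$ and $\lambda>0$,*

$$\mathbb E\|\hat B-B\|^2\le\zeta\Big(\lambda+\frac{\kappa^2}{n}\Big)^{c-1}+\frac{\kappa^2\sigma^2}{n\lambda^2}.$$

*For $\lambda\asymp n^{-1/(c+1)}$, the right side is $O(n^{-(c-1)/(c+1)})$.*

*Proof.* **Complete the square.** For $a\in\mathcal G^n$ define

$$J(a):=\Big\|\sum_ia_i\otimes Z_i-B\Big\|^2+n\lambda\sum_i\Big\|a_i-\frac{\epsilon_i}{n\lambda}\Big\|^2.$$

Since $\langle a_i\otimes Z_i,B\rangle=\langle a_i,BZ_i\rangle$ and $BZ_i+\epsilon_i=R_i$,

$$J(a)=\sum_{i,j}(K+n\lambda)_{ij}\langle a_i,a_j\rangle-2\sum_i\langle a_i,R_i\rangle+J(0).$$

The matrix $K+n\lambda$ is positive definite, so $\hat a$ minimizes $J$. Hence $\|\hat B-B\|^2\le J(\hat a)\le J(a)$ for every $a$. Take $a_i=(U_i+\epsilon_i/\lambda)/n$, where $U=u(Z)$ is any square integrable $\mathcal G$-valued function of $Z$ and $U_i=u(Z_i)$. This gives

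$$\|\hat B-B\|^2\le\Big\|\frac1n\sum_i\Big(U_i+\frac{\epsilon_i}{\lambda}\Big)\otimes Z_i-B\Big\|^2+\frac\lambda n\sum_i\|U_i\|^2.\tag{2}$$

**Take expectations.** Because $\mathbb E[\epsilon|Z]=0$, the variable $(U+\epsilon/\lambda)\otimes Z$ has mean $\mathbb E[U\otimes Z]$ and second moment at most $\kappa^2(\mathbb E\|U\|^2+\sigma^2/\lambda^2)$. By (1), with $\tau:=\lambda+\kappa^2/n$,

$$\mathbb E\|\hat B-B\|^2\le\|\mathbb E[U\otimes Z]-B\|^2+\tau\,\mathbb E\|U\|^2+\frac{\kappa^2\sigma^2}{n\lambda^2}.$$

**Choose $U$.** The operator $S$ is positive with trace at most $\kappa^2$, so $\mathcal F$ has an orthonormal basis with $Se_j=t_je_j$. Define the finite sum

$$U:=\sum_{t_j>\tau}t_j^{-1}\langle Z,e_j\rangle\,Be_j.$$

Since $\mathbb E[\langle Z,e_j\rangle\langle Z,e_k\rangle]=t_j1\{j=k\}$, we have $\mathbb E[U\otimes Z]e_j=1\{t_j>\tau\}Be_j$ and $\mathbb E\|U\|^2=\sum_{t_j>\tau}\|Be_j\|^2/t_j$. Using $\|Be_j\|^2=t_j^{c-1}\|Ge_j\|^2$ and $1<c\le2$,

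$$\|\mathbb E[U\otimes Z]-B\|^2+\tau\,\mathbb E\|U\|^2=\sum_{t_j\le\tau}t_j^{c-1}\|Ge_j\|^2+\sum_{t_j>\tau}\tau\,t_j^{c-2}\|Ge_j\|^2\le\zeta\tau^{c-1}.\tag{3}$$

□

### B.3 Target parameters

*Proof of Theorem 2.3.* Let $\Delta_\gamma:=\|\hat\gamma-\gamma_0\|$ and $\Delta_\mu:=\sup\|\hat\mu-\mu\|$, where the supremum is over the conditioning value, if there is one. By Theorem 2.2,

$$\hat\theta-\theta_0=\langle\hat\gamma-\gamma_0,\psi\otimes\mu\rangle+\langle\hat\gamma,\psi\otimes(\hat\mu-\mu)\rangle.$$

We have $\|\mu\|\le\kappa_x$ and $\|\psi\|\le\kappa_\psi$, where $\kappa_\psi$ is $\kappa_d$, or $\kappa_d\kappa_v$ for CATE. Therefore

$$\|\hat\theta-\theta_0\|_\infty\le\kappa_\psi\big(\kappa_x\Delta_\gamma+\|\gamma_0\|\Delta_\mu+\Delta_\gamma\Delta_\mu\big).\tag{4}$$

It remains to bound the second moments of $\Delta_\gamma$ and $\Delta_\mu$.

1. *Prediction.* Apply Theorem B.1 with $Z$ the product feature in $\mathcal H$, $R=Y$, $B=\langle\gamma_0,\cdot\rangle$, and $G=\langle g,\cdot\rangle$. Then $\hat B=\langle\hat\gamma,\cdot\rangle$, so $\mathbb E\Delta_\gamma^2=O(n^{-(c-1)/(c+1)})$.

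2. *Unconditional mean embeddings.* By (1), $\mathbb E\Delta_\mu^2\le\kappa_x^2/n$ for ATE and $\mathbb E\Delta_\mu^2\le\kappa_x^2/\tilde n$ for DS.

3. *Conditional mean embeddings.* For ATT, every $f\in\mathcal H_{\mathcal X}$ satisfies $\langle f,\mu\rangle=(E_1f)(d)=\langle f,E_1^*\phi(d)\rangle$, so $\mu=E_1^*\phi(d)$. Thus Theorem B.1 applies with $Z=\phi(D)$, $R=\phi(X)$, $B=E_1^*=G_1^*T_1^{(c_1-1)/2}$, and penalty $\lambda_1$. By Table 1 and the symmetry of $K_{DD}$, $\hat\mu=\hat B\phi(d)$. Hence $\Delta_\mu\le\kappa_d\|\hat B-B\|$ and $\mathbb E\Delta_\mu^2=O(n^{-(c_1-1)/(c_1+1)})$. For CATE, replace $D$ by $V$ and the index 1 by 2.

Take expectations in (4). By Cauchy-Schwarz, $\mathbb E\Delta\le(\mathbb E\Delta^2)^{1/2}$ for each error and $\mathbb E[\Delta_\gamma\Delta_\mu]\le(\mathbb E\Delta_\gamma^2\,\mathbb E\Delta_\mu^2)^{1/2}$. This gives the four rates. □

## C Finite sample refinements

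### C.1 Exponential tails

For bounded outcomes, [20, Appendix I] also gives bounds that are logarithmic in the failure probability. Such bounds follow from (2) and McDiarmid's inequality [11], which states the following. If a function $F$ of $n$ independent variables changes by at most $m$ when one variable changes, then $F\le\mathbb EF+m\sqrt{nL/2}$ with probability at least $1-e^{-L}$.

**Theorem C.1** (High probability rate)**.** *Let Assumption B.1 hold with $\|R\|\le C$. Fix $\lambda>0$ and $\delta\in(0,1)$, and put $L:=\ln(2/\delta)$. With probability at least $1-\delta$,*

$$\|\hat B-B\|\le\sqrt\zeta\,\lambda^{\frac{c-1}{2}}+\frac{3\kappa(2C+\kappa\|B\|)}{\lambda}\sqrt{\frac Ln}.$$

*Proof.* Put $\beta:=\sqrt\zeta\lambda^{(c-1)/2}$ and $A:=\kappa(2C+\kappa\|B\|)/\lambda$. Inequality (3) holds for any threshold $\tau>0$, and we now use $\tau=\lambda$. With $\rho:=\|\mathbb E[U\otimes Z]-B\|$, it reads $\rho^2+\lambda\mathbb E\|U\|^2\le\beta^2$.

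Write $U=BQZ=GS^{(c-1)/2}QZ$, where $Q:=\sum_{t_j>\lambda}t_j^{-1}e_j\otimes e_j$. These two expressions give $\lambda\|U\|\le\kappa\|B\|$ and $\lambda\|U\|\le\kappa\beta$. It follows that $\lambda\|U\|^2\le A\beta$. Since $\|\epsilon\|\le2C$, it also follows that $\xi:=(U+\epsilon/\lambda)\otimes Z$ has norm at most $A$.

Apply McDiarmid's inequality with $m=2A/n$ and with $m=A\beta/n$, using (1) for the first mean. With probability at least $1-\delta$,

$$F_1:=\Big\|\frac1n\sum_i\xi_i-\mathbb E\xi\Big\|\le\frac{A(1+\sqrt{2L})}{\sqrt n},\qquad F_2:=\frac\lambda n\sum_i\|U_i\|^2\le\lambda\mathbb E\|U\|^2+A\beta\sqrt{\frac L{2n}}.$$

On this event, (2) gives

$$\|\hat B-B\|\le\sqrt{(F_1+\rho)^2+F_2}\le F_1+\sqrt{\beta^2+A\beta\sqrt{\frac{L}{2n}}}\le\beta+\frac A{\sqrt n}\Big(1+\sqrt{2L}+\sqrt{L/8}\Big).$$

The last bracket is at most $3\sqrt L$ because $L\ge\ln2$. □

With $\lambda=(L/n)^{1/(c+1)}$, the bound is a constant times $(L/n)^{\frac12\frac{c-1}{c+1}}$. The argument for $F_1$ also bounds the error of an empirical mean embedding by $3\kappa_x\sqrt{L/n}$. Substituting into (4) bounds each treatment effect error with probability at least $1-2\delta$. These bounds have the form of those in [20], with different constants and with $L/n$ in place of $L^2/n$.

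### C.2 Spectral decay

To exploit spectral decay, we apply Theorem B.1 to the noiseless responses. We treat the noise by the usual conditional variance calculation, as in [13].

**Theorem C.2** (Rate under spectral decay)**.** *Let Assumption B.1 hold with $\mathbb E[\|\epsilon\|^2|Z]\le\bar\sigma^2$. Then*

$$\mathbb E\|\hat B-B\|^2\le\zeta\Big(\lambda+\frac{\kappa^2}n\Big)^{c-1}+\frac{\bar\sigma^2}{n\lambda}\sum_j\min\Big(1,\frac{t_j}\lambda\Big).$$

*Proof.* By linearity $\hat B=\hat B_0+N$, where $\hat B_0$ and $N$ are the ridge estimators for the responses $BZ_i$ and $\epsilon_i$. Given the regressors, $\hat B_0$ is fixed and $N$ has mean zero. Hence $\mathbb E\|\hat B-B\|^2=\mathbb E\|\hat B_0-B\|^2+\mathbb E\|N\|^2$. Theorem B.1 with $\sigma=0$ bounds the first term.

Let $H:=K(K+n\lambda)^{-1}$. Conditional independence of the $\epsilon_i$ gives

$$\mathbb E[\|N\|^2|Z_1,\dots,Z_n]\le\bar\sigma^2\operatorname{tr}\{K(K+n\lambda)^{-2}\}\le\frac{\bar\sigma^2}{n\lambda}\operatorname{tr}H.$$

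Write $K=\sum_jz_jz_j^T$ with $z_j:=(\langle Z_i,e_j\rangle)_{i\le n}$, and let $\Pi$ be the orthogonal projection onto the span of $\{z_j:t_j>\lambda\}$. Since $H\preceq I$ and $H\preceq K/(n\lambda)$,

$$\operatorname{tr}H\le\operatorname{tr}\Pi+\frac{\operatorname{tr}\{(I-\Pi)K\}}{n\lambda}\le\#\{j:t_j>\lambda\}+\sum_{t_j\le\lambda}\frac{\|z_j\|^2}{n\lambda}.$$

Finally, $\mathbb E\|z_j\|^2=nt_j$. □

If the $j$th largest eigenvalue is $O(j^{-b})$ with $b>1$, the sum in Theorem C.2 is $O(\lambda^{-1/b})$. Taking $\lambda\asymp n^{-1/(c+1/b)}$ gives root mean square error $O(n^{-\frac12\frac{c-1}{c+1/b}})$, the RKHS-norm rate of [5, 10]. By (4), each regression in Theorem 2.3 that satisfies these conditions contributes this faster rate.

## D Mediation analysis and off-policy planning

Let $M$ be a mediator in a Polish space, with a continuous kernel and $\|\phi(m)\|\le\kappa_m$. The targets of [20, Theorems B.3 and C.3] are the mediation formula [8] and the two-period g-formula [16]:

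$$\theta_0^{ME}(d,d')=\iint\gamma_0(d',m,x)\,\mathbb P(dm|d,x)\,\mathbb P(dx),$$

$$\theta_0^{SATE}(d,d')=\iint\gamma_0(d,d',m,x)\,\mathbb P(dm|d,x)\,\mathbb P(dx).$$

In the second formula, $(d,d',x,m)$ stands for $(d_1,d_2,x_1,x_2)$. In each, $\gamma_0$ is the regression of $Y$ on the listed variables.

The smoothness conditions of [20] give Assumption B.1 for two regressions. The first, with exponent $c$, regresses $Y$ on the product feature. The second, with exponent $c'$, regresses $\phi(M)$ on $\phi(D)\otimes\phi(X)$, and its operator satisfies $B\{\phi(d)\otimes\phi(x)\}=\mathbb E[\phi(M)|D=d,X=x]$.

Both targets therefore equal $\langle\gamma_0,\psi\otimes\mu(d)\rangle$, where $\psi$ is $\phi(d')$ or $\phi(d)\otimes\phi(d')$ and

$$\mu(d):=\mathbb E\big[B\{\phi(d)\otimes\phi(X)\}\otimes\phi(X)\big].$$

The estimators of [20] replace $\gamma_0$ and $B$ by ridge estimates, and this expectation by a sample mean.

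**Theorem D.1** (Consistency)**.** *Under these conditions, with penalties of order $n^{-1/(c+1)}$ and $n^{-1/(c'+1)}$, both estimators satisfy*

$$\mathbb E\|\hat\theta-\theta_0\|_\infty=O\Big(n^{-\frac12\frac{c-1}{c+1}}+n^{-\frac12\frac{c'-1}{c'+1}}\Big).$$

*If the second regression and the integrating distributions refer to $\tilde{\mathbb P}$ and are estimated from $\tilde n$ draws, then $\tilde n$ replaces $n$ in the second penalty and the second term.*

*Proof.* Let $\Sigma:=\mathbb E[\phi(X)\otimes\phi(X)]$, and let $\hat\Sigma$ be the corresponding sample mean. Define $B_df:=B\{\phi(d)\otimes f\}$, and $\hat B_d$ likewise. Then $\mu(d)=B_d\Sigma$ and $\hat\mu(d)=\hat B_d\hat\Sigma$, so

$$\sup_d\|\hat\mu(d)-\mu(d)\|\le\kappa_d\big(\kappa_x^2\|\hat B-B\|+\|B\|\,\|\hat\Sigma-\Sigma\|\big).$$

Theorem B.1 bounds $\mathbb E\|\hat B-B\|^2$ and $\mathbb E\|\hat\gamma-\gamma_0\|^2$, and (1) gives $\mathbb E\|\hat\Sigma-\Sigma\|^2\le\kappa_x^4/n$. Inequality (4) holds with $\kappa_m\kappa_x$ in place of $\kappa_x$ and with $\kappa_\psi=\sup\|\psi\|$. Take expectations in it as before. The argument under $\tilde{\mathbb P}$ is the same. □
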